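\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\Z}[1]{\boldsymbol{Z_{#1}}}

\begin{document}

\title{Structural Ergodicity, Stationary Tails, and Antithetic Integral Control of Unimolecular Stochastic Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reaction network is structurally ergodic if it is ergodic for all positive rate parameters. We show that, for irreducible unimolecular networks, this property can be read from a single stationary distribution: it holds if and only if the tail of the total molecule count is lighter than every exponential. In that case, each nonzero nonnegative linear output exceeds $n$ with stationary probability $\exp(-\alpha^{-1}n\log_h n+O(n))$, where $\log_h$ is the $h$-fold iterated logarithm. The integer $h$ counts catalytic stages and $\alpha$ is obtained from linear programs. Neither depends on the rates, even if these vary with the state between positive bounds. We then study the tail of a structurally ergodic and output-controllable unimolecular network under antithetic integral control, when the closed loop is irreducible and ergodic. If the network has no other source of molecules, the controller adds exactly one logarithm compared with a constant input. A sublinear power-law actuation adds none, and a superlinear one leaves the controlled species with no exponential moment.\\

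\noindent Keywords. \emph{Stochastic reaction networks; Structural ergodicity; Tail asymptotics; Antithetic integral control; Robustness}
\end{abstract}

\section{Introduction}

Stochastic reaction networks are the usual models of biochemical systems at low copy numbers \cite{AK}, and ergodicity is the notion of stability on which their analysis \cite{GBK} and control \cite{BGK} rest. Since rate parameters are seldom known, Briat and Khammash \cite{BK17,BK} introduced \emph{structural ergodicity}, that is, ergodicity for all positive values of the parameters. They characterized it for unimolecular networks through the matrix that governs the means, and combined it with output-controllability to certify antithetic integral control.

Structural ergodicity is a property of a family of Markov processes, of which a given system realizes only one member. We ask whether it can be recognized on that member. Suppose that two networks are ergodic at their nominal rates, and that only one of them is structurally ergodic. Do their stationary distributions differ in kind? If so, does the difference survive integral control? The answers lie in the tails of these distributions.

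Ergodicity and convergence rates of unimolecular networks are well understood \cite{GBK,Xu,WKJ}, and graphical conditions for ergodicity are available in random environments \cite{CPW}. Less is known about tails. A linear drift condition gives a finite exponential moment \cite{GBK}. Open monomolecular networks and complex-balanced networks have stationary distributions of Poisson form \cite{JH,ACK}. Generating functions have been computed for two-stage gene expression \cite{BKWL} and for hierarchic first-order networks \cite{RKK}. The closest classification is due to Xu, Hansen and Wiuf \cite{XHW}. It concerns one-dimensional chains with asymptotically power-law rates, whose tails are of order $e^{-\Theta(n\log n)}$, of order $e^{-\Theta(n)}$, or heavier. Antithetic control is known to increase the variance in standard examples \cite{BGK18}. We are not aware of sharp tail estimates for general unimolecular networks, or for networks under antithetic control.

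The objective of this paper is to provide both. For an irreducible and structurally ergodic unimolecular network with any number of species, and a nonzero vector $c\ge0$, we prove that the stationary distribution $\pi$ satisfies
\begin{equation}\label{eq:intro}
 \log\pi(c^Tx\ge n)=-\frac{n}{\alpha}\,\underbrace{\log\cdots\log}_{h}\,n+O(n).
\end{equation}
The \emph{depth} $h$ and the \emph{yield} $\alpha$ depend only on $c$ and on the list of reactions. Every depth occurs, so infinitely many types of tail lie between the first two types of \cite{XHW}. The rates may be arbitrary functions of the state between positive bounds, and hence no feedback of bounded fold-change can alter $h$ or $\alpha$. If the network is ergodic but not structurally so, then the tail of its total count is at least exponential. This answers the first question.

For the second question, consider a structurally ergodic, output-controllable network that is fed only by the controller, with an irreducible and ergodic closed loop. We prove that \eqref{eq:intro} still holds under antithetic control, with the same yield as under a constant input and a depth larger by exactly one, whatever the gains. Linear actuation is a threshold case. An actuation propensity $kz_1^\beta$ preserves the depth if $\beta<1$ and produces a heavy tail if $\beta>1$, although for mass-action networks the mean is regulated in all three cases. These statements are asymptotic: the term $O(n)$ depends on the rates and need not be negligible at realistic copy numbers.

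The lower bounds come from explicit firing sequences. The upper bounds use a worst-case version of the backward equation of a branching process \cite{AN}, together with the diagonal scaling that relates Perron roots to cycle means \cite{ABG}. That nested Poisson mechanisms have iterated exponentials as generating functions is classical, and such functions go back to Bell \cite{Bell}. The work here is to find the exact exponents for arbitrary stoichiometry and state-dependent rates, and to treat the bimolecular closed loop.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} describes the networks and the controller, and Section \ref{sec:notions} defines depth and yield. Sections \ref{sec:open} and \ref{sec:closed} treat the open and the closed loop. Section \ref{sec:ex} contains examples.

\medskip
\noindent\textbf{Notations.} We write $e_i$ for the unit vectors, $\one$ for the vector of ones, $|x|=\sum_i|x_i|$ and $u^y=\prod_iu_i^{y_i}$. Vector inequalities are entrywise. The $h$-fold iterates of $\log$ and $\exp$ are $\log_h$ and $\exp_h$, with $\log_0$ and $\exp_0$ the identity. Thus $\log_2=\log\log$. Generators are denoted by $\cL$. The constant $C$ may change from line to line. Like the constants in $O(\cdot)$, it may depend on the network, its rates, the controller and $c$, but not on time or on the variables $n$ and $\xi$.

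\section{Preliminaries}\label{sec:prel}

\subsection{Unimolecular networks with uncertain rates}

A unimolecular network has species $\X1,\ldots,\X d$ and reactions
\[
 \X{i(r)}\longrightarrow\sum_{j=1}^dy_{rj}\X j,\qquad r=1,\ldots,K,
\]
with source $i(r)\in\{0,\ldots,d\}$ and product $y_r\in\mathbb{Z}^d_{\ge0}$. The source $0$ stands for $\emptyset$, and we put $e_0=0$ and $x_0=1$. Reaction $r$ moves the state $x$ by $y_r-e_{i(r)}\neq0$ and has propensity $\rho_r(x)x_{i(r)}$. The rates are always assumed \emph{admissible}, meaning that
\[
 0<\rho^-\le\rho_r(x)\le\rho^+<\infty\qquad\text{for all $r$ and $x$},
\]
for some constants $\rho^\pm$. Constant rates give mass-action kinetics. The total propensity $q(x)$ is at most $C(1+|x|)$, so the process $X(t)$ does not explode.

The network is \emph{irreducible} if all states of $\mathbb{Z}^d_{\ge0}$ communicate. It is then \emph{ergodic} if it is positive recurrent, in which case the law of $X(t)$ tends to the stationary distribution $\pi$. It is \emph{structurally ergodic} if it is ergodic for all constant positive rates. For constant rates, the mean has drift $A(\rho)x+b_0$, where
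\[
 A(\rho)=\sum_{r:\,i(r)\ne0}\rho_r(y_r-e_{i(r)})e_{i(r)}^T,\qquad b_0=\sum_{r:\,i(r)=0}\rho_ry_r.
\]

\begin{proposition}[{\cite[Sections 2.4 and 7.2]{BK}; see also \cite{WKJ}}]\label{prop:BK}
An irreducible unimolecular network with constant rates is ergodic if and only if $A(\rho)$ is Hurwitz stable, that is, $v^TA(\rho)<0$ for some $v>0$.
\end{proposition}

\subsection{Classes of species}

The \emph{graph} of the network has nodes $0,\ldots,d$ and an arc from $i(r)$ to $j$ whenever $y_{rj}\ge1$. Its strongly connected components other than $\{0\}$ are called \emph{classes}. A class is \emph{downstream} of a different class if it can be reached from it. Paths of length zero are allowed.

\begin{define}
A reaction with source in a class $\cC$ is an \emph{exit}, an \emph{internal} or a \emph{replicating} reaction according as its product contains zero, one, or at least two molecules of $\cC$. For an internal reaction we write $y_r=e_{j(r)}+\hat y_r$ with $j(r)\in\cC$, and call $\hat y_r$ its \emph{by-product}.
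\end{define}

We assume throughout that every class has an exit. This is automatic if the network, or the closed loop defined below, is irreducible, because otherwise the number of molecules in that class could never decrease. The next lemma is a graphical form of the structural conditions of \cite[Section 7.2]{BK}.

\begin{lemma}\label{lem:classes}
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that every class $\cC$ without replicating reaction carries numbers $v_i\in[1/2,1]$, $i\in\cC$, with
\begin{equation}\label{eq:v}
 \sum_{r:\,i(r)=i}\rho_r(v_{j(r)}-v_i)\le-2\gamma v_i\qquad\text{for all $i\in\cC$ and $\rho_r\in[\rho^-,\rho^+]$}.
\end{equation}
Here $v_{j(r)}$ is read as $0$ if $r$ is an exit.
\item[(b)] The matrix $A(\rho)$ is Hurwitz stable for all $\rho>0$ if and only if there is no replicating reaction.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $D_i\in\{1,\ldots,d\}$ be the least number of reactions by which a molecule of $\X i$ can leave $\cC$. Put $\delta=\rho^-/(2K\rho^+)$ and $v_i=1-\delta^{D_i}$. Each difference $v_{j(r)}-v_i$ in \eqref{eq:v} is at most $\delta^{D_i}$, and one of them equals $\delta^{D_i}-\delta^{D_i-1}$. The sum is therefore at most $K\rho^+\delta^{D_i}-\rho^-\delta^{D_i-1}=-\rho^-\delta^{D_i-1}/2$. Take $\gamma=\rho^-\delta^d/4$.

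(b) The matrix $A(\rho)$ is block triangular, with one Metzler diagonal block per class. Without replicating reactions, \eqref{eq:v} shows that each block is Hurwitz stable.

Suppose now that $i\in\cC$ is the source of a replicating reaction. Select that reaction and, for every other $j\in\cC$, a reaction with source $j$ that produces a species closer to $i$ in the graph. Let $Y$ be the square matrix whose columns are the selected products, restricted to $\cC$. All its column sums are at least $1$, that of column $i$ is at least $2$, and every $j$ leads to $i$ in fewer than $|\cC|$ steps. Hence all column sums of $Y^{|\cC|}$ are at least $2$, and the Perron root of $Y$ exceeds $1$. Give the selected reactions rate $1$ and let the other rates tend to $0$. The block of $\cC$ tends to $Y-I$, so it is eventually unstable.
\end{proof}

\subsection{Antithetic integral control}

The controller of \cite{BGK} acts on $\X1$ in order to bring the mean of $\X\ell$ to the set-point $\mu/\theta$. We consider the family
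\begin{equation}\label{eq:AIC}
 \emptyset\xrightarrow{\ \mu\ }\Z1,\qquad
 \emptyset\xrightarrow{\ \theta x_\ell\ }\Z2,\qquad
 \Z1+\Z2\xrightarrow{\ \eta z_1z_2\ }\emptyset,\qquad
 \emptyset\xrightarrow{\ kz_1^\beta\ }\X1,
\end{equation}
where the labels are propensities and $\mu,\theta,\eta,k,\beta>0$. These are the reference, measurement, comparison and actuation reactions. The original controller has $\beta=1$. The closed loop does not explode: $Z_1$ increases only through a Poisson process, which also bounds the number of comparisons, and the other propensities are at most $C(1+|x|+z_1^\beta)$.

\section{Notions of depth and yield}\label{sec:notions}

Fix a nonzero output vector $c\in\mathbb{R}^d_{\ge0}$. A species, or its class, is \emph{visible} if it has a path to some $j$ with $c_j>0$. The output is \emph{replication-free} if no visible class has a replicating reaction. For such an output we attach to each node $i$ an \emph{index} $\iota_i=(h_i,\alpha_i)$, made of a depth $h_i\in\mathbb{Z}_{\ge0}$ and a yield $\alpha_i\ge0$. Indices are ordered lexicographically.

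A \emph{cycle} of length $L$ in a class is a sequence of internal reactions $r_1,\ldots,r_L$ with distinct sources and $j(r_m)=i(r_{m+1})$, where $r_{L+1}=r_1$. Its by-product is $\sum_m\hat y_{r_m}$. Every internal reaction lies on a cycle. We also regard a reaction with source $0$ as a cycle of node $0$, with length $1$ and by-product $y_r$.

\begin{define}[Depth and yield]\label{def:index}
Invisible species have index $(0,0)$. The remaining indices are defined recursively, from downstream to upstream.
\begin{enumerate}
\item[(a)] A vector $y\in\mathbb{Z}^d_{\ge0}$ has index $\iota(y)=(0,\sum_jy_j\alpha_j)$ if all the species in it have depth $0$, and $\iota(y)=\max\{\iota_j:y_j\ge1\}$ otherwise.
\item[(b)] A cycle of length $L$ whose by-product has index $(h,\alpha)$ has index
\[
 (0,0)\ \text{ if }h=\alpha=0,\qquad(1,\alpha/L)\ \text{ if }h=0<\alpha,\qquad(h+1,\alpha)\ \text{ if }h\ge1.
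\]
\item[(c)] All the species of a visible class $\cC$ have the same index. It is the maximum of the pairs $(0,c_i)$ with $i\in\cC$, of the indices $\iota(y_r)$ of the exits of $\cC$, and of the indices of the cycles of $\cC$.
\item[(d)] The index $\iota_0=(h_0,\alpha_0)$ of the network is the largest index of a cycle of node $0$, or $(0,0)$ if there is none.
\end{enumerate}
\end{define}

Thus a molecule of depth $0$ can be turned into at most $\alpha_i$ units of output, and each catalytic stage adds one to the depth. By induction, visible species have positive yield and indices do not increase along arcs. If $\iota_0\neq(0,0)$, as is the case for an irreducible network, then $h_0\ge1$, $\alpha_0>0$ and
\begin{equation}\label{eq:zero}
 \max_{r:\,i(r)=0}\iota(y_r)=(h_0-1,\alpha_0).
\end{equation}

There is no need to enumerate cycles. If some by-product of an internal reaction of $\cC$ has positive depth, and $(h,\alpha)$ is the largest index of such a by-product, then the largest cycle index is $(h+1,\alpha)$. Otherwise the by-products have indices $(0,\hat\alpha_r)$. Unless these all vanish, the largest cycle index is $(1,\bar\alpha)$, where $\bar\alpha$ is the largest mean of the $\hat\alpha_r$ over a cycle. It is the value of the linear program
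\begin{equation}\label{eq:LP}
 \begin{array}{ll}
 \text{Minimize}&\bar\alpha\quad\text{over }\bar\alpha\in\mathbb{R},\ p\in\mathbb{R}^{\cC}_{\ge0}\\
 \text{s.t.}&\hat\alpha_r+p_{j(r)}\le\bar\alpha+p_{i(r)}\quad\text{for all internal reactions $r$ of $\cC$}.
 \end{array}
\end{equation}
Indeed, summing the constraints along a cycle shows that the value is at least the largest mean. Conversely, if $\bar\alpha$ is the largest mean, a feasible $p_i$ is the maximum of $\sum(\hat\alpha_r-\bar\alpha)$ over all walks of internal reactions from $i$, including the empty one. For rational $c$, all indices can therefore be computed in polynomial time.

\section{Open-loop results}\label{sec:open}

\subsection{Preliminary results on firing sequences}

Let $\omega=r_1\cdots r_N$ be a word of reactions, applied to some initial state. Let $\nu_m$ be the count of the source of $r_m$ just before it fires, so that $\nu_m=1$ for the source $0$. The word is \emph{firable} if all $\nu_m\ge1$, and \emph{first-order} if it does not use the source $0$. Its \emph{cost} at the real scale $n>0$ is
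\[
 J_n(\omega)=\sum_{m=1}^N\log(n/\nu_m).
\]
Costs add under concatenation. Adding molecules to the initial state keeps a word firable and does not increase its cost. A path from $i$ to $j$ in the graph gives a word from $e_i$ to a state $\ge e_j$. We write $\omega^{[a]}$ for the word obtained by repeating each letter of $\omega$ consecutively $a$ times.

\begin{lemma}\label{lem:words}
\begin{enumerate}
\item[(a)] Let $\omega_n$ be words of length $O(n)$ that are firable from $0$. The jump chain started at $0$ follows $\omega_n$ with probability at least $\exp(-J_n(\omega_n)-O(n))$. If the network is irreducible and ergodic, the same bound holds for the stationary probability of the final state.
\item[(b)] If a first-order word $\omega$ of length $N$ is firable from $x$ and ends at $x'$, then $\omega^{[a]}$ is firable from $ax$ and ends at $ax'$, with
\[
 J_n(\omega^{[a]})\le a\big(J_{n/a}(\omega)+N\big)\le aN\log(en/a).
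\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along the word, $q\le Cn$, so step $m$ has probability at least $\rho^-\nu_m/(Cn)$. This gives the first bound. The measure $\pi(x)q(x)$ is invariant for the jump chain, so the final state $x$ satisfies
\begin{equation}\label{eq:flux}
 \pi(x)q(x)\ge\pi(0)q(0)\,\PP_0(\text{the jump chain follows }\omega_n).
\end{equation}
This gives the second bound.

(b) In block $m$, the count of the source starts at $a\nu_m$ and drops by at most one per firing. The product of the counts is at least $\prod_{l=0}^{a-1}(a\nu_m-l)\ge\nu_m^a\,a!\ge(a\nu_m/e)^a$. The block thus costs at most $a(\log(n/(a\nu_m))+1)$. Sum over $m$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let the output be replication-free and let $i$ be a node.
\begin{enumerate}
\item[(a)] If $h_i=0$, some firable word leads from $e_i$ to a state with $c^Tx\ge\alpha_i$.
\item[(b)] If $h_i\ge1$, then for all large real $n$ some firable word of length $O(n)$ leads from $e_i$ to a state with $c^Tx\ge n$, at a cost $J_n\le\alpha_i^{-1}n\log_{h_i}n+O(n)$.
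\end{enumerate}
For $i\ne0$, these words can be taken first-order.
\end{lemma}

\begin{proof}
For the index $(0,0)$, use the empty word. For the others, we argue by induction from downstream to upstream. If the claim holds for the species in a vector $y$, then it holds for the initial state $y$ and the index $\iota(y)$. At depth $0$, concatenate the words of all the molecules in $y$. At positive depth, use the word of one molecule of largest index.

A fixed word moves a molecule to any species of its class, and a fixed word costs $O(\log n)$. This settles the cases in which $\iota_i$ equals some $(0,c_j)$ or the index of an exit.

Suppose then that $\iota_i$ is the index of a cycle of length $L$, whose by-product $\hat y$ has index $(h,\alpha)\ne(0,0)$. This includes the case $i=0$. Move the molecule to the cycle and run the cycle $a$ times. This produces $a\hat y$ at a cost of at most $aL\log n+O(\log n)$.

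If $h=0$, take $a=\lceil n/\alpha\rceil$ and append $\omega^{[a]}$, where $\omega$ is the word of $\hat y$. By Lemma \ref{lem:words}(b) this adds $O(n)$ to the cost. The total is at most $(L/\alpha)n\log n+O(n)$, as required for the index $(1,\alpha/L)$.

If $h\ge1$, take $a=\lceil n/\log n\rceil$, so that the cycles cost $O(n)$. The number $m=n/a\le\log n$ tends to infinity. Append $\omega^{[a]}$, where $\omega$ is the word of $\hat y$ for the target $m$. This word has length $O(am)=O(n)$, reaches $c^Tx\ge am=n$, and costs at most
\[
 a\big(\alpha^{-1}m\log_hm+O(m)\big)\le\alpha^{-1}n\log_{h+1}n+O(n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rep}
If the network is irreducible and the output is not replication-free, then for all large $n$ some firable word of length $O(n)$ and cost $J_n\le Cn$ leads from $0$ to a state with $c^Tx\ge n$.
\end{lemma}

\begin{proof}
Let $i$ be a visible source of a replicating reaction. Firing it and moving two of its products back to $i$ gives a word $\omega$ from $e_i$ to a state $\ge2e_i$. Another first-order word $\omega'$ leads from $e_i$ to a state with $c^Tx=\varepsilon>0$. Choose $M$ with $2^{M-1}<n/\varepsilon\le2^M$. Produce one molecule of $\X i$ from $0$, fire $\omega^{[1]},\omega^{[2]},\omega^{[4]},\ldots,\omega^{[2^{M-1}]}$, and finish with $\omega'^{[2^M]}$. The length is $O(2^M)=O(n)$. By Lemma \ref{lem:words}(b), the cost is at most $O(\log n)+C\sum_{m=0}^M2^m(1+M-m)=O(n)$.
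\end{proof}

\subsection{A preliminary result on generating functions}

For $\xi\ge2$, consider the system
\begin{equation}\label{eq:ODE}
 \dot u_i=H_i(u):=\sum_{r:\,i(r)=i}\ \max_{\rho\in[\rho^-,\rho^+]}\rho\,(u^{y_r}-u_i),\qquad u_i(0)=\xi^{c_i},\qquad i=1,\ldots,d.
\end{equation}

\begin{lemma}\label{lem:upper}
Let the output be replication-free. The solution of \eqref{eq:ODE} is global, its invisible components equal $1$, and, with $\gamma$ as in Lemma \ref{lem:classes},
\begin{equation}\label{eq:ubound}
 0\le u_i(t)-1\le\exp_{h_i}(C\xi^{\alpha_i})\,e^{-\gamma t}\qquad\text{for all $t\ge0$ and $\xi\ge2$}.
\end{equation}
\end{lemma}

\begin{proof}
For an index $\iota=(h,\alpha)$, let $B_\iota$ denote any bound of the form $\exp_h(C\xi^\alpha)$. After enlarging $C$, we have $B_\iota\le B_{\iota'}$ if $\iota\le\iota'$, and sums and constant multiples of $B_\iota$ are at most $B_\iota$. If $h\ge1$, so are products.

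The invisible species form an autonomous subsystem started at its equilibrium $\one$. Fix a visible class $\cC$ of index $\iota$, and assume the claim downstream of it. Given the downstream components, the equations of $\cC$ are cooperative. They are also globally Lipschitz, since $\cC$ has no replicating reaction. Their solution is therefore global and obeys Kamke's comparison principle \cite{Walter}: it stays above subsolutions and below supersolutions. As $\one$ is a subsolution, $u_i\ge1$.

For $0\le\varepsilon\le1$ and $b_j\ge0$, we have $\prod_j(1+\varepsilon b_j)^{y_j}-1\le\varepsilon\prod_j(1+b_j)^{y_j}$. Hence every vector $y$ of species already treated satisfies
\begin{equation}\label{eq:ybound}
 0\le u(t)^y-1\le B_{\iota(y)}e^{-\gamma t},
\end{equation}
and $u^y\equiv1$ if $\iota(y)=(0,0)$. Summing over the reactions of $\cC$, put
\[
 F(t)=\sum_{r\text{ internal}}(u(t)^{\hat y_r}-1),\qquad G(t)=\sum_{r\text{ exit}}(u(t)^{y_r}-1).
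\]
Then $G(t)\le\bar Ge^{-\gamma t}$ with $\bar G\le B_\iota$, and $U:=\max_{j\in\cC}u_j(0)+\bar G\le B_\iota$.

We first derive a general estimate. By \eqref{eq:v}, the value of $H_i$ at the point with coordinates $1+v_jf$, $j\in\cC$, where $f\ge0$, is at most $-2\gamma v_if+\rho^+((1+f)F+G)$. Since $v_i\ge1/2$, this point is a supersolution if
\[
 \dot f=-2\gamma f+2\rho^+\big((1+f)F+G\big).
\]
Suppose that $F(t)\le\bar Fe^{-\gamma(t-t_0)}$ for all $t\ge t_0$, where $t_0\ge0$. Starting from $f(t_0)=2\max_{j\in\cC}u_j(t_0)$, variation of constants gives
\begin{equation}\label{eq:general}
 u_i(t)-1\le Ce^{C\bar F}\Big(\max_{j\in\cC}u_j(t_0)+\bar G\Big)e^{-\gamma(t-t_0)},\qquad t\ge t_0,\ i\in\cC.
\end{equation}
There are three cases, according to the by-products of the internal reactions.

\emph{Case 1: all have index $(0,0)$, or there are none.} Then $F\equiv0$, and \eqref{eq:general} with $t_0=0$ proves \eqref{eq:ubound}.

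\emph{Case 2: their largest index is $(h,\alpha)$ with $h\ge1$.} Then $\iota\ge(h+1,\alpha)$. We may take $t_0=0$ and $\bar F=B_{(h,\alpha)}$. As $e^{C\bar F}\le B_{(h+1,\alpha)}\le B_\iota$, the claim again follows from \eqref{eq:general}.

\emph{Case 3: their indices are $(0,\hat\alpha_r)$ with $\hat\alpha:=\max_r\hat\alpha_r>0$.} Let $(\bar\alpha,p)$ solve \eqref{eq:LP}, so that $\bar\alpha>0$ and $\iota\ge(1,\bar\alpha)$. Used from time $0$, \eqref{eq:general} would give the exponent $\hat\alpha$ instead of $\bar\alpha$, so we treat an initial interval separately. Put
\[
 g(t)=\xi e^{-\gamma t/\hat\alpha},\qquad t_0=(\hat\alpha/\gamma)\log\xi.
\]
On $[0,t_0]$ we have $g\ge1$, and \eqref{eq:ybound} gives $u^{\hat y_r}\le Cg^{\hat\alpha_r}$. Also $u^{y_r}\le U$ for every exit. Define
\[
 \bar u_i(t)=Ug(t)^{p_i}\exp\Big(C_1\int_0^tg(s)^{\bar\alpha}ds\Big),\qquad i\in\cC.
\]
Dropping the negative terms of $H_i$ and using the constraints of \eqref{eq:LP}, we get $H_i(\bar u)\le Cg^{\bar\alpha}\bar u_i$, with $C$ independent of $C_1\ge0$. On the other hand, $\dot{\bar u}_i=(C_1g^{\bar\alpha}-\gamma p_i/\hat\alpha)\bar u_i$. For a large constant $C_1$, the function $\bar u$ is thus a supersolution on $[0,t_0]$, and $\bar u_i(0)\ge u_i(0)$. It follows that
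\[
 u_i(t)\le U\xi^{p_i}\exp(C\xi^{\bar\alpha})\le B_\iota,\qquad 0\le t\le t_0.
\]
For $t\ge t_0$, we have $F(t)\le C\xi^{\hat\alpha}e^{-\gamma t}=Ce^{-\gamma(t-t_0)}$, so \eqref{eq:general} applies with $\bar F=C$. Since $e^{\gamma t_0}=\xi^{\hat\alpha}\le B_\iota$, the two estimates together give \eqref{eq:ubound}.
\end{proof}

\subsection{Stationary tails of unimolecular networks}

\begin{theorem}\label{th:tail}
Consider an irreducible unimolecular network with admissible rates for which it is ergodic, and a nonzero output vector $c\ge0$.
\begin{enumerate}
\item[(a)] If the output is replication-free, then, as $n\to\infty$,
\[
 \log\pi(c^Tx\ge n)=-\frac{n}{\alpha_0}\log_{h_0}n+O(n).
\]
\item[(b)] Otherwise, $\log\pi(c^Tx\ge n)\ge-Cn$ for large $n$. If the rates are constant, then $\log\pi(c^Tx\ge n)=-\Theta(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma \ref{lem:words}(a), combined with Lemma \ref{lem:lower} for $i=0$ or with Lemma \ref{lem:rep}.

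For the upper bound in (a), let $u$ solve \eqref{eq:ODE} and put
\[
 \phi(t)=\rho^+\sum_{r:\,i(r)=0}(u(t)^{y_r}-1),\qquad\Phi(\xi)=\int_0^\infty\phi(t)\,dt.
\]
By \eqref{eq:zero} and \eqref{eq:ybound}, $\Phi(\xi)\le\exp_{h_0-1}(C_2\xi^{\alpha_0})$ for some constant $C_2$. For all admissible rates,
\[
 \frac{\cL u^x}{u^x}=\sum_{i=1}^d\frac{x_i}{u_i}\sum_{r:\,i(r)=i}\rho_r(x)(u^{y_r}-u_i)+\sum_{r:\,i(r)=0}\rho_r(x)(u^{y_r}-1)\le\frac{\partial_tu^x}{u^x}+\phi.
\]
Hence $u(T-t)^{X(t)}\exp(-\int_0^t\phi(T-s)ds)$, $0\le t\le T$, is a nonnegative local supermartingale, and so a supermartingale. If $X(0)=0$, this gives
\begin{equation}\label{eq:mgf}
 \E\,\xi^{c^TX(T)}\le e^{\Phi(\xi)}\qquad\text{for all }T\ge0.
\end{equation}
Ergodicity was not used to obtain \eqref{eq:mgf}. By Fatou's lemma the bound passes to $\pi$, so that $\pi(c^Tx\ge n)\le\xi^{-n}e^{\Phi(\xi)}$. The choice $\xi=(C_2^{-1}\log_{h_0-1}n)^{1/\alpha_0}$ gives $\Phi(\xi)\le n$ and proves (a).

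The upper bound in (b) is known \cite{GBK}. With $v$ as in Proposition \ref{prop:BK} and small $\varepsilon>0$, the function $V=e^{\varepsilon v^Tx}$ satisfies $\cL V\le(C-|x|/C)V$, and is therefore $\pi$-integrable.
\end{proof}

No formula that is independent of the rates can have a smaller error term. For the Poisson law of mean $\lambda$, the logarithm of the tail is already $-n\log n+(1+\log\lambda)n+o(n)$.

\subsection{Structural ergodicity from one distribution or one trajectory}

\begin{theorem}\label{th:equiv}
For an irreducible unimolecular network, the following are equivalent.
\begin{enumerate}
\item[(a)] The network is structurally ergodic.
\item[(b)] It has no replicating reaction.
\item[(c)] It is ergodic for all admissible rates.
\item[(d)] For some admissible rates, it is ergodic and $n^{-1}\log\pi(|x|\ge n)\to-\infty$.
\item[(e)] For some admissible rates, it is ergodic and $|X(t)|=o(\log t)$ almost surely.
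\end{enumerate}
In this case, for all admissible rates and all nonzero $c\ge0$, Theorem \ref{th:tail}(a) applies and
\begin{equation}\label{eq:record}
 \max_{s\le t}c^TX(s)\sim\frac{\alpha_0\log t}{\log_{h_0+1}t}\qquad\text{almost surely as }t\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{prop:BK} and Lemma \ref{lem:classes}(b) show that (a) implies (b). Under (b), the bound \eqref{eq:mgf} with $c=\one$ makes the laws of $X(T)$ tight, which gives (c). Clearly (c) implies (a). All species are visible for $c=\one$, so Theorem \ref{th:tail} now shows that (b) and (d) are equivalent.

For the remaining claims, fix rates for which the network is ergodic. Its excursions from $0$ are independent and identically distributed, and the number completed by time $t$ is almost surely asymptotic to a positive multiple of $t$. Let $P(n)$ be the probability that an excursion visits $\{c^Tx\ge n\}$. It is at least the probability of following any word from $0$ to that set, because the part of the word before its last visit to $0$ can be deleted.

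If (b) fails, Lemmas \ref{lem:words} and \ref{lem:rep} with $c=\one$ give $P(n)\ge e^{-Cn}$ for large $n$. By the second Borel--Cantelli lemma, the $N$-th excursion reaches $C^{-1}\log N$ for infinitely many $N$. Thus (e) fails.

If (b) holds, then $\pi$ has all its moments. Bounding $P(n)$ by the expected number of visits per excursion and using H\"older's inequality, we obtain for every $\varepsilon\in(0,1)$
\[
 P(n)\le\sum_{c^Tx\ge n}\frac{\pi(x)q(x)}{\pi(0)q(0)}\le C_\varepsilon\,\pi(c^Tx\ge n)^{1-\varepsilon}.
\]
With Theorem \ref{th:tail} and Lemmas \ref{lem:words} and \ref{lem:lower}, this gives $-\log P(n)\sim\alpha_0^{-1}n\log_{h_0}n$. Put $m_N=\alpha_0\log N/\log_{h_0+1}N$ for large $N$. Then $P((1\pm\varepsilon)m_N)=N^{-(1\pm\varepsilon)+o(1)}$, so the series
\[
 \sum_NP((1+\varepsilon)m_N)\qquad\text{and}\qquad\sum_N\big(1-P((1-\varepsilon)m_N)\big)^N
\]
converge. By the first Borel--Cantelli lemma, the maximum of the output over the first $N$ excursions is almost surely asymptotic to $m_N$. This proves \eqref{eq:record}, and hence (e).
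\end{proof}

\section{Closed-loop results}\label{sec:closed}

We now connect the network to the controller \eqref{eq:AIC}. The network itself need not be irreducible, since it may be fed by the controller alone. Indices always refer to the network without the controller.

\begin{assumption}\label{ass}
The unimolecular network has no replicating reaction, its graph has a path from $1$ to $\ell$, and the closed loop is irreducible on $\mathbb{Z}^{d+2}_{\ge0}$.
\end{assumption}

By Lemma \ref{lem:classes} and \cite[Section 2.1]{BK}, the first two conditions say that $A(\rho)$ is Hurwitz stable and $(A(\rho),e_1,e_\ell^T)$ is output-controllable for all $\rho>0$. This is the setting of \cite[Section 7.4]{BK}.

\subsection{Preliminary results}

The species $\Z1$ has no degradation of its own. We first show that its removal through the feedback loop is enough to give it a tail of Poisson type.

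\begin{lemma}\label{lem:Z}
Let Assumption \ref{ass} hold and start the closed loop at $0$. There is $\kappa\in(0,1/2)$ such that $\sup_T\PP(Z_1(T)\ge j)\le j^{-\kappa j}$ for all large $j$.
\end{lemma}

\begin{proof}
Let $\delta\in(0,1/4]$ and $\sigma=\delta t$ for $t\in[0,1]$. If species $i$ has a path to $\ell$, let $D_i$ be $2$ plus its distance to $\ell$, and put $\psi_i=1-\sigma^{D_i}$. For the other species put $\psi_i=1$. For $a\ge2$, define
\[
 V(t,x,z)=1_{\{z_1\ge1\}}\,a^{z_1}(1-\sigma)^{z_2}\psi^x.
\]
We claim that, for a small $\delta$ independent of $a$,
\begin{equation}\label{eq:drift}
 (\cL-\partial_t)V\le\big(\mu a-k\sigma^{D_1}z_1^\beta\big)V+\mu a.
\end{equation}
If $z_1=0$, only the reference reaction contributes, and it contributes at most $\mu a$.

If $z_1\ge1$, dropping the indicator can only increase $\cL V$. In $(\cL-\partial_t)V/V$, the reference and actuation reactions contribute at most $\mu a-k\sigma^{D_1}z_1^\beta$, and the network reactions with source $0$ contribute at most $0$. The other terms are multiples of $z_2$ or of some $x_i$. The coefficient of $z_2/(1-\sigma)$ is
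\[
 \eta z_1(a^{-1}-1+\sigma)+\delta\le-\eta/4+\delta.
\]
If $i\neq\ell$ has a path to $\ell$, then every reaction with source $i$ has $\psi^{y_r}\le1$, and one of them has $\psi^{y_r}\le1-\sigma^{D_i-1}$. The coefficient of $x_i/\psi_i$ is therefore at most
\[
 (K\rho^+\sigma-\rho^-+D_i\delta)\,\sigma^{D_i-1}.
\]
For $i=\ell$, the measurement reaction gives the same bound with $\theta\psi_\ell\ge\theta/2$ in place of $\rho^-$. For the remaining species the coefficient is at most $0$. All these coefficients are nonpositive for small $\delta$, which proves \eqref{eq:drift}.

Put $V_1=V(1,\cdot)$ and $m=((\mu a+1)/(k\delta^{D_1}))^{1/\beta}$. Since $\partial_tV\le0$, distinguishing $z_1\ge m$ from $z_1<m$ in \eqref{eq:drift} gives
\[
 \cL V_1\le-V_1+R,\qquad R:=(\mu a+1)a^m+\mu a.
\]
As $V$ vanishes at the initial state, the expectation of $V_1$ never exceeds $R$. By \eqref{eq:drift} again, $e^{-\mu at}(1+V(T-t,X(t),Z(t)))$ is a supermartingale on $[\max(T-1,0),T]$. Since $a^{z_1}\le1+V(0,x,z)$, we get
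\[
 \E\,a^{Z_1(T)}\le e^{\mu a}(1+R)\le\exp(Ca^p),\qquad p:=1+1/\beta,
\]
with $C$ independent of $a$ and $T$. Markov's inequality with $a=j^{1/p}$ yields $\PP(Z_1(T)\ge j)\le e^{Cj}j^{-j/p}$ for large $j$. Take $\kappa=1/(2p)$.
\end{proof}

The tail theorem below assumes that the closed loop is ergodic. For $\beta=1$, sufficient conditions are given in \cite{BGK,BK}. The following auxiliary result shows that every controller in the family \eqref{eq:AIC} does its job.

\begin{proposition}\label{prop:track}
Let Assumption \ref{ass} hold, let the rates be constant, and let $\mu/\theta>-e_\ell^TA(\rho)^{-1}b_0$. For all $k,\eta,\beta>0$, the closed loop is ergodic and the stationary mean of $X_\ell$ is $\mu/\theta$.
\end{proposition}

\begin{proof}
Choose $v>0$ with $v^TA(\rho)<0$, and put $w^T=-e_\ell^TA(\rho)^{-1}\ge0$. The path from $1$ to $\ell$ gives $w_1>0$. The function $W=z_2-z_1+\theta w^Tx$ is unchanged by the comparison reaction, and
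\[
 \cL W=-\varepsilon+\theta kw_1z_1^\beta,\qquad\varepsilon:=\mu-\theta w^Tb_0>0.
\]
Let $p=\lceil\beta\rceil$. For some $\varepsilon'>0$, we have
\begin{align*}
 \cL W^2&\le-2\varepsilon z_2+2\theta kw_1z_1^pz_2+C(1+|x|)(1+z_1^p),\\
 \cL(v^Tx)^2&\le-2\varepsilon'|x|^2+C(1+|x|)(1+z_1^p),\\
 \cL z_1^p&\le-\eta z_1^pz_2+C(1+z_1^p).
\end{align*}
Hence $V=W^2+(v^Tx)^2+(2\theta kw_1/\eta)z_1^p$ satisfies $\cL V\le-2\varepsilon z_2-\varepsilon'|x|^2+C(1+z_1^{2p})$.

Start at $0$. By Lemma \ref{lem:Z}, all moments of $Z_1(t)$ are bounded in time. Dynkin's formula then bounds the time averages of $\E[Z_1+Z_2+|X|^2]$. The averaged laws are thus tight, so the closed loop is positive recurrent, with finite stationary first moments. At stationarity $\E[Z_2-Z_1]$ is constant, while its derivative is $\theta\E X_\ell-\mu$.
\end{proof}

\subsection{Stationary tails under antithetic integral control}

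\begin{theorem}\label{th:closed}
Let Assumption \ref{ass} hold, with admissible rates and controller parameters for which the closed loop is ergodic. Let $\pi_\beta$ be its stationary distribution, and let $c\ge0$ be an output vector for which $\X1$ is visible, such as $c=e_\ell$.
\begin{enumerate}
\item[(a)] If $0<\beta\le1$, put $n_\beta=n^{1-\beta}(\log n)^\beta$. Then
\[
 \log\pi_\beta(c^Tx\ge n)=-n\Lambda(n)+O(n),\qquad
 \Lambda(n):=\min\Big\{\frac{\log_{h_0}n}{\alpha_0},\ \frac{\log_{h_1+1}n_\beta}{\alpha_1}\Big\},
\]
where the first entry of the minimum is omitted if $\iota_0=(0,0)$.
\item[(b)] If $\beta>1$, then $\E_{\pi_\beta}\,e^{\varepsilon c^Tx}=\infty$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound in (a).} We use words without measurement reactions, so that $z_2=0$ throughout. Along such a word of length $O(n)$, the total propensity is $O(n)$. Lemma \ref{lem:words}(a) therefore remains valid, with $\nu_m=1$ for a reference and $\nu_m=z_1^\beta$ for an actuation. The words of Lemma \ref{lem:lower} for node $0$ give the first entry of the minimum.

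For the second entry, fire $\lceil n/\log n\rceil$ references, at a cost $O(n)$. Each actuation then costs at most $\log n_\beta$. Fire $a$ actuations and append $\omega^{[a]}$, where $\omega$ is a word of Lemma \ref{lem:lower} for node $1$. If $h_1=0$, take $a=\lceil n/\alpha_1\rceil$, so that $\omega^{[a]}$ costs $O(n)$. If $h_1\ge1$, take $a=\lceil n/\log n_\beta\rceil$, so that the actuations cost $O(n)$, and let $\omega$ have the target $n/a\le\log n_\beta$. In both cases the word reaches $c^Tx\ge n$, and Lemma \ref{lem:words}(b) bounds its cost by $\alpha_1^{-1}n\log_{h_1+1}n_\beta+O(n)$.

\medskip
\emph{Upper bound in (a).} Start the closed loop at $0$. Let $u,\phi,\Phi$ be as in the proof of Theorem \ref{th:tail}, and put $I(\xi)=k\int_0^\infty(u_1(t)-1)dt$. Actuation is the only controller reaction that changes $x$, so the computation in that proof shows that
\[
 M_t=u(T-t)^{X(t)}\exp\Big(-\int_0^t\big[\phi(T-s)+k(u_1(T-s)-1)Z_1(s)^\beta\big]ds\Big)
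\]
is a supermartingale on $[0,T]$. Construct the process from independent Poisson random measures, one per reaction. The references then form a Poisson process that is independent of the measures driving the jumps of $X$. Hence $M$ remains a supermartingale when the whole reference process is included in the initial $\sigma$-field.

\emph{Step 1: a crude bound.} Use $M$ with the output $\one$ and $\xi=16$. The Cauchy--Schwarz inequality, followed by Jensen's inequality for the time integral, gives
\begin{equation}\label{eq:crude}
 \big(\E\,4^{|X(T)|}\big)^2\le\E[M_T]\,e^{\Phi(16)}\sup_s\E\,e^{I(16)Z_1(s)^\beta}\le C,
\end{equation}
where the last bound follows from Lemma \ref{lem:Z}.

\emph{Step 2: exponential moments of the actuation.} Let $\kappa$ be as in Lemma \ref{lem:Z}, and let $Y$ be a nonnegative integer random variable with $\PP(Y\ge j)\le j^{-\kappa j}$ for all $j>n/\log n$. We claim that, for large $n$,
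\begin{equation}\label{eq:Y}
 \E\exp\big(\tfrac\kappa4n_\beta Y^\beta\big)\le e^n.
\end{equation}
For $j\le n/\log n$, we have $n_\beta j^\beta\le n$. For $j>n/\log n$, we have $n_\beta j^\beta\le j\log n\le2j\log j$. The expectation is thus at most $e^{\kappa n/4}+\sum_{j\ge1}j^{-\kappa j/2}$, which proves \eqref{eq:Y}.

\emph{Step 3: choice of $\xi$.} Return to the output $c$ and take $\xi=\varepsilon e^{\Lambda(n)}$, where $\varepsilon>0$ is a small constant and $n$ is large. Then $\xi^{\alpha_1}\le\varepsilon^{\alpha_1}\log_{h_1}n_\beta$ and, if $\iota_0\ne(0,0)$, also $\xi^{\alpha_0}\le\varepsilon^{\alpha_0}\log_{h_0-1}n$. If $\iota_0=(0,0)$, then $\Phi=0$.

By irreducibility, every species can be reached from node $0$ or node $1$. A visible species therefore has index at most $\iota_1$ or at most $(h_0-1,\alpha_0)$. For small enough $\varepsilon$, Lemma \ref{lem:upper} now gives
\[
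 \Phi(\xi)\le n,\qquad2I(\xi)\le\tfrac\kappa4n_\beta,\qquad u_i(t)\le1+ne^{-\gamma t}\quad\text{for all }i.
\]

\emph{Step 4: the last time window.} Let $\tau=\gamma^{-1}\log n$, so that $u_i(\tau)\le2$ for all $i$. For $T\ge\tau$, put $S=T-\tau$ and let $N$ be the number of references in $(S,T]$. On that interval, $Z_1(s)^\beta\le Z_1(S)^\beta+N^\beta$ because $\beta\le1$. Condition on the past at time $S$ and on the reference process. The supermartingale inequality between $S$ and $T$ gives
\[
 \E\,\xi^{c^TX(T)}\le e^{\Phi(\xi)}\,\E\Big[2^{|X(S)|}e^{I(\xi)Z_1(S)^\beta}\Big]\,\E\Big[e^{I(\xi)N^\beta}\Big],
\]
where we used that $N$ is independent of the state at time $S$.

The variable $N$ is Poisson with mean $\mu\tau=O(\log n)$. For large $n$ and $j>n/\log n$, it satisfies $\PP(N\ge j)\le(e\mu\tau/j)^j\le j^{-\kappa j}$. Thus \eqref{eq:Y} applies to $N$ and, by Lemma \ref{lem:Z}, to $Z_1(S)$. With the Cauchy--Schwarz inequality and \eqref{eq:crude}, we obtain $\E\,\xi^{c^TX(T)}\le Ce^{3n}$. Letting $T\to\infty$ gives
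\[
 \pi_\beta(c^Tx\ge n)\le Ce^{3n}\xi^{-n}=e^{-n\Lambda(n)+O(n)}.
\]

\medskip
\emph{Proof of (b).} For a large integer $n$, put $j=\lceil n/(\log n)^2\rceil$. From $0$, fire $j$ references and then $n$ actuations. Each reference has probability at least $1/(Cj^\beta)$, and each actuation has probability at least $(1+Cn/j^\beta)^{-1}$. Since $j\log j=o(n)$ and $n=o(j^\beta)$, the word has probability $e^{-o(n)}$. The total propensity at its final state $\chi_n$ is polynomial in $n$, so \eqref{eq:flux} gives $\pi_\beta(\chi_n)\ge e^{-o(n)}$.

Start now at $\chi_n$, where $x_1=n$. We have $\frac{d}{dt}\E X_1\ge-K\rho^+\E X_1$, and for every arc from a species $i$ to a different species $i'$,
\[
 \tfrac{d}{dt}\E X_{i'}\ge\rho^-\E X_i-K\rho^+\E X_{i'}.
\]
Integrating along a shortest path from $1$ to the support of $c$ gives $\E_{\chi_n}c^TX(1)\ge\delta n$, with $\delta>0$ independent of $n$. By stationarity and Jensen's inequality,
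\[
 \E_{\pi_\beta}\,e^{\varepsilon c^Tx}\ge\pi_\beta(\chi_n)\,\E_{\chi_n}e^{\varepsilon c^TX(1)}\ge e^{\varepsilon\delta n-o(n)}.
\]
The right-hand side tends to infinity with $n$.
\end{proof}

Table \ref{tab} spells out the result for a network with no reaction of source $0$. Its first row is Theorem \ref{th:tail}, applied after replacing the controller by a reaction $\emptyset\to\X1$ of constant rate. The original controller adds exactly one logarithm, which no choice of gains removes. This is not a price of integral action as such. If $h_1\ge1$, any $\beta<1$ restores the tail of the constant input up to a factor $e^{O(n)}$, and Proposition \ref{prop:track} still gives the exact mean for all constant rates.

\begin{table}[h]
\centering
\caption{The quantity $-(\alpha_1/n)\log\PP(c^TX\ge n)$ at stationarity, up to $O(1)$, for a network that satisfies the hypotheses of Theorem \ref{th:closed} and has no reaction of source $0$.}\label{tab}
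\medskip
\begin{tabular}{|l||c|c|}
\hline
Input & $h_1=0$ & $h_1\ge1$\\
\hline\hline
Constant & $\log n$ & $\log_{h_1+1}n$\\
\hline
Antithetic, $0<\beta<1$ & $(1-\beta)\log n+\beta\log\log n$ & $\log_{h_1+1}n$\\
\hline
Antithetic, $\beta=1$ & $\log\log n$ & $\log_{h_1+2}n$\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:ex}

\subsection{Gene expression and catalytic cascades}

Consider the cascade
\[
 \emptyset\to\X1,\qquad\X i\to\X i+\X{i+1}\quad(i<d),\qquad\X i\to\emptyset\quad(i\le d),
\]
with $c=e_d$. Then $\iota_i=(d-i,1)$ for $0\le i\le d$, so $\log\pi(x_d\ge n)=-n\log_dn+O(n)$. In particular, every depth occurs.

For $d=2$ this is two-stage gene expression, and the protein has the tail $\exp(-n\log\log n+O(n))$. The tail is lighter than that of the usual negative binomial approximation \cite{SS}. For constant rates, it is consistent with the doubly exponential growth of the exact generating function \cite{BKWL}. By Theorem \ref{th:tail}, it persists under any Hill-type regulation with a positive basal level. Under the original antithetic controller it becomes $\exp(-n\log\log\log n+O(n))$, whereas a square-root actuation keeps the double logarithm.

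Let $d\ge2$, and replace the last catalyst $\X{d-1}$ by a directed cycle of $L$ degradable forms that releases $m$ molecules of $\X d$ per turn. The index becomes $(d,m/L)$, so every positive rational yield occurs at every depth at least $2$. The same modification of an earlier catalyst leaves the index unchanged.

\subsection{The four-species network of Briat and Khammash}

The characteristic matrix in \cite[Section 8.2]{BK} is that of a network with four degradable species, the reactions
\[
 \X1\to\X1+\X2,\qquad\X1\to\X1+\X3,\qquad\X2\to\X4,\qquad\X3\rightleftharpoons\X4,
\]
and two further reactions $\X4\to\X4+\X1$ and $\X3\to2\X3$. Take $\ell=4$, $c=e_4$ and constant rates.

Each of the two further reactions is replicating, which recovers the finding of \cite{BK} that structural ergodicity requires both to be absent. If either is present, however small its rate, and the network is ergodic under a constant production of $\X1$, then $\log\pi(x_4\ge n)=-\Theta(n)$.

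If both are absent, the classes $\{3,4\}$, $\{2\}$ and $\{1\}$ have indices $(0,1)$, $(0,1)$ and $(1,1)$. A constant production of $\X1$ gives $\log\pi(x_4\ge n)=-n\log\log n+O(n)$. If the controller \eqref{eq:AIC} is the only input, then the closed loop is ergodic and $X_4$ has mean $\mu/\theta$ for all parameter values, by Proposition \ref{prop:track}. Theorem \ref{th:closed} gives
\[
 \log\pi_\beta(x_4\ge n)=
 \begin{cases}
 -n\log\log n+O(n),&0<\beta<1,\\
 -n\log\log\log n+O(n),&\beta=1,
 \end{cases}
\]
while for $\beta>1$ the count $X_4$ has no finite exponential moment.

\begin{thebibliography}{99}
\small
\bibitem{ABG} M. Akian, R. Bapat and S. Gaubert. Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. \emph{C. R. Acad. Sci. Paris, S\'er. I}, 327, 1998.
\bibitem{ACK} D. F. Anderson, G. Craciun and T. G. Kurtz. Product-form stationary distributions for deficiency zero chemical reaction networks. \emph{Bull. Math. Biol.}, 72, 2010.
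\bibitem{AK} D. F. Anderson and T. G. Kurtz. \emph{Stochastic Analysis of Biochemical Systems}. Springer, 2015.
\bibitem{AN} K. B. Athreya and P. E. Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem{Bell} E. T. Bell. The iterated exponential integers. \emph{Ann. of Math.}, 39, 1938.
\bibitem{BKWL} P. Bokes, J. R. King, A. T. A. Wood and M. Loose. Exact and approximate distributions of protein and mRNA levels in the low-copy regime of gene expression. \emph{J. Math. Biol.}, 64, 2012.
\bibitem{BGK} C. Briat, A. Gupta and M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. \emph{Cell Systems}, 2, 2016.
\bibitem{BGK18} C. Briat, A. Gupta and M. Khammash. Antithetic proportional-integral feedback for reduced variance and improved control performance of stochastic reaction networks. \emph{J. R. Soc. Interface}, 15, 2018.
\bibitem{BK17} C. Briat and M. Khammash. Robust and structural ergodicity analysis of stochastic biomolecular networks involving synthetic antithetic integral controllers. arXiv:1703.00319, 2017.
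\bibitem{BK} C. Briat and M. Khammash. Ergodicity, output-controllability, and antithetic integral control of uncertain stochastic reaction networks. arXiv:2001.02116, 2020.
\bibitem{CPW} D. Cappelletti, A. Pal Majumder and C. Wiuf. Long-time asymptotics of stochastic reaction systems. arXiv:1912.00401, 2019.
\bibitem{GBK} A. Gupta, C. Briat and M. Khammash. A scalable computational framework for establishing long-term behavior of stochastic reaction networks. \emph{PLoS Comput. Biol.}, 10, 2014.
\bibitem{JH} T. Jahnke and W. Huisinga. Solving the chemical master equation for monomolecular reaction systems analytically. \emph{J. Math. Biol.}, 54, 2007.
\bibitem{RKK} M. Reis, J. A. Kromer and E. Klipp. General solution of the chemical master equation and modality of marginal distributions for hierarchic first-order reaction networks. \emph{J. Math. Biol.}, 77, 2018.
\bibitem{SS} V. Shahrezaei and P. S. Swain. Analytical distributions for stochastic gene expression. \emph{Proc. Natl. Acad. Sci. USA}, 105, 2008.
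\bibitem{Walter} W. Walter. \emph{Differential and Integral Inequalities}. Springer, 1970.
\bibitem{WKJ} B. Wu, H. Kang and C. Jia. Long-time behavior of reducible stochastic linear reaction networks: a spectral and structural classification. arXiv:2610.11443, 2026.
\bibitem{Xu} C. Xu. Exponential ergodicity of first order endotactic stochastic reaction systems. arXiv:2601.00176, 2026.
\bibitem{XHW} C. Xu, M. C. Hansen and C. Wiuf. The asymptotic tails of limit distributions of continuous time Markov chains. arXiv:2007.11390, 2020.
\end{thebibliography}

\end{document}
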